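Claude

*Autonomous unpublished manuscript*

*Article*

# How Far Can Monotonicity Be Weakened? A Trichotomy of Two-Point Conditions for Common Solutions of Lipschitz Variational Inequalities

**Abstract:** We study which weakenings of monotonicity still allow a convergent algorithm for solvable variational inequalities with Lipschitz operators on bounded closed convex sets in Hilbert spaces. We treat every condition on $\langle Ax,y-x\rangle$, $\langle Ay,y-x\rangle$ and $\|y-x\|$ that satisfies two elementary axioms, and every deterministic algorithm that learns the operators by evaluating them. Common solutions of two inequalities can be found if and only if the condition implies pseudomonotonicity. A single inequality can be solved if and only if the condition excludes each function $t\mapsto-\lambda t$, $\lambda>0$, on every neighborhood of $0$. In the remaining cases, no finite number of successive weak limits solves all problems in $\ell^2$, even if the solution is unique. For completely continuous operators in separable spaces the boundaries are the same, and exactly two limits are needed beyond them.

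**Keywords:** variational inequality; common solution; extragradient-type method; pseudomonotone; quasimonotone; strong convergence

**MSC:** 47H05; 47J20; 47J25; 65K15; 03E15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For an operator $A:C\to H$, we write $VI(C,A)$ for the set of all $z\in C$ satisfying the variational inequality [1]

$$\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Given $A_1,\dots,A_m:C\to H$, the common solution problem asks for a point of

$$\Omega=VI(C,A_1)\cap\dots\cap VI(C,A_m).\tag{2}$$

Korpelevich's extragradient method [2] solves (1) for monotone Lipschitz operators. Much later work replaces monotonicity by weaker properties such as those in [3,4]. Vuong [5] treated pseudomonotone, sequentially weakly continuous operators. Liu and Yang [6] treated quasimonotone ones under further assumptions, including solvability of the dual (Minty) inequality; see [7] for a recent variant. Ye and He [8] needed only continuity and a Minty solution in finite dimensions. Aussel and Hadjisavvas [9] proved existence of solutions for quasimonotone problems on weakly compact convex sets.

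Methods for (2) were given in [10,11]. Yao, Wang, Qin and Zhu [12] proved strong convergence of an extragradient-type method for two inverse strongly monotone operators. They closed by asking how the assumptions on the operators can be weakened.

In this article we answer that question for a whole family of assumptions, which we call two-point conditions (Definition 2). The family includes monotonicity, pseudomonotonicity, quasimonotonicity, hypomonotonicity and relaxed pseudomonotonicity. Two tests on functions of one real variable divide it into three types. The table gives the least number of successive limits with which a deterministic method, using evaluations of the operators, solves all problems satisfying a given condition. Here $H$ is separable, $C$ is bounded, the operators are Lipschitz and $\Omega\ne\emptyset$. An ordinary convergent algorithm uses one limit.

| Condition | Example | $m=1$ | $m\ge2$ | $m=1$, completely continuous | $m\ge2$, completely continuous |
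|---|---|---|---|---|---|
| Type I | pseudomonotone | 1 | 1 | 1 | 1 |
| Type II | quasimonotone | 1 | $\infty$ | 1 | 2 |
| Type III | hypomonotone | $\infty$ | $\infty$ | 2 | 2 |

The upper bounds hold for strong limits and the lower bounds hold for weak limits. Within this family, pseudomonotonicity is therefore the exact boundary for common solutions, while the boundary for one inequality lies beyond quasimonotonicity. We also obtain classes of problems that have a weakly convergent algorithm but no strongly convergent one.

These negative results differ from lower bounds on the number of evaluations [13] and from the noncomputability of fixed points of nonexpansive maps [14]. In both of those settings a convergent algorithm still exists.

Several of our tools are known. Counting successive limits is the idea of the solvability complexity index [15]. The method for type I combines extragradient steps with shrinking projections, as in [8,11,16], and we claim no novelty for it. The proof of Proposition 2 uses a Lipschitz form of a differential criterion of Crouzeix and Ferland [17]. Coding by trees, the greedy selection in Proposition 4 and the two-path argument in Proposition 7(a) adapt techniques from descriptive set theory and computability theory [18–21]. The contribution is the classification, together with the constructions that apply these tools to an arbitrary two-point condition.

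## 2. Preliminaries

We denote the metric projection onto $C$ by $\mathrm{proj}_C$. It is characterized by

$$\langle x-\mathrm{proj}_Cx,\;y-\mathrm{proj}_Cx\rangle\le0,\quad\forall y\in C.\tag{3}$$

For any $\lambda>0$, a point $z$ solves (1) exactly when $z=\mathrm{proj}_C(z-\lambda Az)$. Hence $\Omega$ is the zero set of the residual

$$\rho(x)=\sum_{i=1}^m\|x-\mathrm{proj}_C(x-A_ix)\|,$$

which is Lipschitz when the operators are.

**Definition 1.** An operator $A:C\to H$ is *pseudomonotone* if, for all $x,y\in C$,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

It is *quasimonotone* if the same conclusion follows from $\langle Ax,y-x\rangle>0$. It is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$, and *completely continuous* if $x_n\rightharpoonup x$ implies $Ax_n\to Ax$.

**Definition 2.** A *two-point condition* is a set $R\subset\mathbb R\times\mathbb R\times(0,\infty)$ with the following properties.

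- (R1): $(a,b,r)\in R$ whenever $a\le b$.
- (R2): If $(a,b,r)\in R$, $0<c\le1$, $a'\le ca$ and $b'\ge cb$, then $(a',b',r)\in R$.

An operator $A:C\to H$ is *$R$-monotone* if, for all distinct $x,y\in C$,

$$\big(\langle Ax,v\rangle,\langle Ay,v\rangle,r\big)\in R,\quad\text{where } r=\|y-x\|,\ v=(y-x)/r.\tag{4}$$

By (R1), monotone operators are $R$-monotone. By (R2), a pair remains acceptable if the operator is scaled down or the pair is made more monotone. No regularity of $R$ is assumed.

Exchanging $x$ and $y$ in (4) turns $(a,b,r)$ into $(-b,-a,r)$. Intersecting $R$ with its image under this map preserves (R1), (R2) and the class of $R$-monotone operators. In proofs we therefore assume that $R$ is invariant under this map.

We regard real functions on intervals as operators in $H=\mathbb R$. If $A$ is $R$-monotone and $v$ is a unit vector, then $t\mapsto\langle A(x+tv),v\rangle$ is $R$-monotone on its domain.

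**Definition 3.** A two-point condition $R$ is of

- *type I* if every Lipschitz $R$-monotone function on a compact interval is pseudomonotone;
- *type III* if $t\mapsto-\lambda t$ is $R$-monotone on $[-\delta,\delta]$ for some $\lambda,\delta>0$;
- *type II* otherwise.

The types are mutually exclusive, because $t\mapsto-\lambda t$ is not pseudomonotone on $[-\delta,\delta]$. By restriction to segments, $R$ is of type I exactly when all Lipschitz $R$-monotone operators are pseudomonotone.

**Example 1.** Let $\mu>0$.

(a) Monotonicity and pseudomonotonicity are of type I.

(b) Quasimonotonicity is of type II. It admits $|t|$ on $[-1,0]$, which is not pseudomonotone, and it excludes $-\lambda t$ on $[-\delta,\delta]$.

(c) Hypomonotonicity, $\langle Ay-Ax,y-x\rangle\ge-\mu\|y-x\|^2$, is of type III.

(d) Relaxed pseudomonotonicity of order $p>1$ requires

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge-\mu\|y-x\|^p.$$

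For $p\le2$ it admits $-\mu t$ near $0$, so it is of type III. For $p>2$ it excludes the triples $(0,-\lambda r,r)$ with small $r$, but admits $\mu|t|^{p-1}$ on $[-1,0]$. It is then of type II.

(e) Let $\omega:(0,\infty)\to(0,\infty)$ be concave and nondecreasing, and require $\int_b^a ds/\omega(|s|)\le r$ whenever $b<a$. If $\int_0^1ds/\omega(s)=\infty$, no triple with $b<0\le a$ is allowed, so the type is I. Otherwise the function defined for small $t\le0$ by $\int_0^{g(t)}ds/\omega(s)=-t$ is admitted and is not pseudomonotone. The type is then II if $\omega(0+)=0$, and III if $\omega(0+)>0$.

**Definition 4.** A *procedure* is given $H$ and $C$. It repeatedly chooses a point $x\in C$ and receives $A_1x,\dots,A_mx$, until it decides to stop and return a point of $H$. Its choices are arbitrary functions of the answers received so far.

A *$k$-limit method* is a family of procedures $\Gamma_{n_1,\dots,n_k}$ indexed by $\mathbb N^k$, where $\mathbb N=\{1,2,\dots\}$. It *solves* a problem if all its procedures stop and

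$$\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_k}$$

exists and belongs to $\Omega$. The method is *strong* or *weak* according to the topology used for the limits. In a *randomized* method, the choices are Borel functions of the answers and of a random seed in $[0,1]$. Methods are deterministic unless stated otherwise.

Every iterative algorithm with finitely many evaluations per step is a 1-limit method, whatever its memory, line searches or auxiliary computations. We use the same terms for finding a zero of a real function from its values.

**Lemma 1** ([22]). *If $D\subset H$ is nonempty, compact, convex and finite-dimensional, and $A:D\to H$ is continuous, then $VI(D,A)\neq\emptyset$.*

**Lemma 2** ([23]). *For every $d$ there is a Hölder continuous map of $[0,1]$ onto $[0,1]^d$.*

Composing with an affine map and a metric projection gives a Hölder continuous map of $[0,1]$ onto any set $D$ as in Lemma 1.

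**Lemma 3** ([18], Theorems 13.7 and 22.4).

*(a) Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

*(b) The Borel hierarchy of $\{0,1\}^{\mathbb N}$ does not collapse. Consequently, no Borel subset $E$ of a Polish space has the property that every Borel subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of $E$.*

## 3. Main Results

In this section $R$ is a two-point condition, and the operators $A_1,\dots,A_m:C\to H$ are Lipschitz. We first construct methods and then prove the lower bounds. The theorems are assembled from these propositions at the end.

---

**Algorithm 1:**

Fix $u\in H$ and put $C_0=C$. At step $n\ge0$, stop if $C_n=\emptyset$. Otherwise compute

$$\begin{cases}x_n=\mathrm{proj}_{C_n}u,\\ y_n^i=\mathrm{proj}_C(x_n-\lambda_n^iA_ix_n),\quad i=1,\dots,m,\\ C_{n+1}=\{x\in C_n:\langle A_iy_n^i,\,y_n^i-x\rangle\ge0,\ i=1,\dots,m\},\end{cases}\tag{5}$$

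where $\lambda_n^i$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which

$$\lambda_n^i\|A_ix_n-A_iy_n^i\|\le\tfrac12\|x_n-y_n^i\|.$$

---

If $L>0$ is a common Lipschitz constant, each search ends with $\lambda_n^i\ge\min\{1,1/(4L)\}$.

**Proposition 1.** *(a) If Algorithm 1 never stops and $\{x_n\}$ is bounded, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*(b) If the operators are pseudomonotone and $\Omega\ne\emptyset$, then the algorithm never stops, and $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $u$.*

**Proof.** (a) For $l>n$ we have $x_l\in C_n$, so (3) gives

$$\|x_l-x_n\|^2\le\|x_l-u\|^2-\|x_n-u\|^2.$$

Thus $\|x_n-u\|$ is nondecreasing and bounded, and $\{x_n\}$ converges strongly to some $z\in C$.

Fix $i$ and omit it from the notation. By (3), $\lambda_n\langle Ax_n,x_n-y_n\rangle\ge\|x_n-y_n\|^2$. The step-size rule and $x_{n+1}\in C_{n+1}$ then give

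$$\tfrac12\|x_n-y_n\|^2\le\lambda_n\langle Ay_n,x_n-y_n\rangle\le\lambda_n\langle Ay_n,x_n-x_{n+1}\rangle.$$

The sequence $\{Ay_n\}$ is bounded, so $y_n\to z$. Along a subsequence, $\lambda_n\to\lambda>0$. Hence $z=\mathrm{proj}_C(z-\lambda Az)$.

(b) Pseudomonotonicity gives $\Omega\subset C_n$ for every $n$. For $w\in\Omega$ it follows that

$$\|w-x_n\|^2+\|x_n-u\|^2\le\|w-u\|^2.$$

So (a) applies. Passing to the limit in this inequality identifies the limit as the unique nearest point. $\square$

The next proposition is the key to type II.

**Proposition 2.** *Suppose that $R$ is not of type III, and let $A:C\to H$ be Lipschitz and $R$-monotone. Then $A$ is pseudomonotone on every convex subset of $C$ that does not meet $VI(C,A)$.*

**Proof.** Let $x\ne y$ be points of $C$ with $[x,y]\cap VI(C,A)=\emptyset$, and put $v=(y-x)/\|y-x\|$. It suffices to prove

$$\langle Ax,v\rangle>0\ \Longrightarrow\ \langle Ay,v\rangle>0,\tag{6}$$

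since the contrapositive of (6) is pseudomonotonicity for the pair $(y,x)$.

For each $w\in[x,y]$ there is $c\in C$ with $\langle Aw,c-w\rangle<0$. By continuity and compactness, finitely many points $c_1,\dots,c_l$ serve for all such $w$. Put $D=\mathrm{conv}\{x,y,c_1,\dots,c_l\}$, let $V$ be the span of $D-D$, and let $F=\mathrm{proj}_V\circ A|_D$. Then $F$ is $R$-monotone and Lipschitz, say with constant $L$, and it has no zero on $[x,y]$. Hence $\|F\|\ge\kappa>0$ on a neighborhood $U$ of $[x,y]$ in $D$.

Let $w\in U$ be a relative interior point of $D$ at which $F$ is differentiable. Put $J=F'(w)$ and $\nu=Fw/\|Fw\|$. We claim that

$$\langle Jh,h\rangle\ge0\quad\text{for all }h\in V\text{ with }h\perp\nu.\tag{7}$$

Suppose that a unit vector $h\perp\nu$ has $\langle Jh,h\rangle=-2\lambda<0$. Put $h_\theta=h\cos\theta+\nu\sin\theta$. By differentiability there are $\theta_0,r_0>0$ such that, for $|\theta|\le\theta_0$ and $0<r\le r_0$, we have $w+rh_\theta\in D$ and

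$$\langle F(w+rh_\theta),h_\theta\rangle\le\langle Fw,h_\theta\rangle-\lambda r.$$

The numbers $\langle Fw,h_\theta\rangle=\|Fw\|\sin\theta$ fill an interval $[-a_0,a_0]$ with $a_0>0$. By (4) and (R2),

$$(a,a-\lambda r,r)\in R\quad\text{for }|a|\le a_0,\ 0<r\le r_0.$$

Thus $t\mapsto-\lambda t$ is $R$-monotone near $0$, contrary to the assumption. This proves (7).

Write $v=h+s\nu$ with $h\perp\nu$. By (7),

$$\langle Jv,v\rangle=\langle Jh,h\rangle+s\langle J\nu,v\rangle+s\langle Jh,\nu\rangle\ge-2L|s|\ge-K|\langle Fw,v\rangle|,\tag{8}$$

where $K=2L/\kappa$.

By the theorems of Rademacher and Fubini, there are segments $[x',y']\subset U$ with direction $v$ and endpoints arbitrarily close to $x,y$, which lie in the relative interior of $D$ and at almost every point of which $F$ is differentiable. To obtain them, contract $[x,y]$ slightly toward a relative interior point and then make a small translation.

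On such a segment, $g(t)=\langle F(x'+tv),v\rangle$ satisfies $g'\ge-K|g|$ almost everywhere, by (8). If $g(0)>0$, then $e^{Kt}g(t)$ is nondecreasing for as long as $g$ is positive. Hence $g(t)\ge e^{-Kt}g(0)$ on the whole segment. Letting $x'\to x$ and $y'\to y$, we obtain

$$\langle Ay,v\rangle\ge e^{-K\|y-x\|}\langle Ax,v\rangle$$

whenever $\langle Ax,v\rangle>0$. This proves (6). $\square$

---

**Algorithm 2:**

Let $m=1$ and run Algorithm 1. If it stops at step $N$, put $D=\mathrm{conv}\{y_0^1,\dots,y_{N-1}^1\}$ and choose a Hölder continuous map $\gamma$ of $[0,1]$ onto $D$. For $n\ge N$ put $x_n=\gamma(t_n)$, where

$$t_n=\min\{t\in2^{-n}\mathbb Z\cap[0,1]:\rho(\gamma(t))\le1/n\},$$

with $t_n=0$ if this set is empty.

---

**Proposition 3.** *Suppose that $R$ is not of type III, $C$ is bounded, and $A=A_1$ is $R$-monotone. Then $VI(C,A)\neq\emptyset$, and Algorithm 2 converges strongly to a point of this set.*

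**Proof.** If Algorithm 1 never stops, apply Proposition 1(a). Suppose that $C_N=\emptyset$. We claim that $D$ meets $VI(C,A)$. Otherwise $A$ is pseudomonotone on $D$, by Proposition 2. Take $w\in VI(D,A)$, using Lemma 1. Then $\langle Ay_n^1,y_n^1-w\rangle\ge0$ for all $n<N$, so $w\in C_N$, a contradiction.

Hence the Hölder continuous function $\rho\circ\gamma$ has a least zero $t^*$. For large $n$, its value at the last grid point not exceeding $t^*$ is at most $1/n$. So $t_n\le t^*$ and $\rho(\gamma(t_n))\le1/n$ for large $n$. Every cluster point of $\{t_n\}$ is therefore a zero not exceeding $t^*$. Thus $t_n\to t^*$ and $x_n\to\gamma(t^*)$. $\square$

If $C$ itself is bounded and finite-dimensional, the same search with $D=C$ finds a point of any nonempty $\Omega$ without monotonicity. The lower bounds below must therefore use infinite dimension.

**Proposition 4.** *Consider the problems in which $H$ is separable, $C$ is bounded, $\Omega\ne\emptyset$, and each $A_i$ is either completely continuous, or quasimonotone and sequentially weakly continuous. A strong 2-limit method solves all of them. A weak 1-limit method solves those in which $\Omega$ is a singleton.*

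**Proof.** We first show that, for $x_n\in C$,

$$x_n\rightharpoonup z\ \text{ and }\ \rho(x_n)\to0\quad\Longrightarrow\quad z\in\Omega.\tag{9}$$

Let $A$ be one of the operators and let $y\in C$. From (3) and $\rho(x_n)\to0$ we get $\liminf_n\langle Ax_n,y-x_n\rangle\ge0$. If $A$ is completely continuous, this gives $\langle Az,y-z\rangle\ge0$.

In the other case, suppose that $\langle Az,y-z\rangle<0$, and put $y_t=z+t(y-z)$ for $0<t<1$. Then

$$\langle Ax_n,y_t-x_n\rangle=\langle Ax_n,y-x_n\rangle+(1-t)\langle Ax_n,z-y\rangle$$

is positive for large $n$. Quasimonotonicity gives $\langle Ay_t,y_t-x_n\rangle\ge0$, and hence $\langle Ay_t,y-z\rangle\ge0$. Letting $t\to0$ gives a contradiction. This proves (9). In particular, $\Omega$ is weakly compact.

Let $\{d_j\}$ be dense in $C$. Minimizers of $\rho$ over $\{d_1,\dots,d_n\}$ have residuals tending to $0$. If $\Omega$ is a singleton, they converge weakly to its point by (9).

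For the general case, list the closed balls with centers in $\{d_j\}$ and positive rational radii. Let the $i$th ball have center $c_i$ and radius $r_i$. Call a finite set $I\subset\mathbb N$ *consistent* if some point of $\Omega$ lies in all the balls indexed by $I$. Call $d_j$ a *$k$-witness* for $I$ if

$$\rho(d_j)<1/k\quad\text{and}\quad\|d_j-c_i\|<r_i+1/k\quad\text{for all }i\in I.$$

A consistent set has a $k$-witness for every $k$, by density. An inconsistent set has none for large $k$, by (9) and weak lower semicontinuity of the norm.

Starting from the empty set, examine $i=1,2,\dots$ in turn, and select $i$ if the selected set remains consistent. By weak compactness, some $z\in\Omega$ lies in all selected balls. Every listed ball containing $z$ must then have been selected. So the selected balls have arbitrarily small radii.

The procedure $\Gamma_{n,k}$ evaluates the operators at $d_1,\dots,d_n$. It performs the first $k$ selection steps, replacing consistency by the existence of a $k$-witness among these points. It returns the first such witness for the resulting set, or $d_1$ if there is none.

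For fixed $k$, only finitely many sets $I$ are involved, so $\Gamma_{n,k}$ equals some $z_k$ for all large $n$. For fixed $i$ and large $k$, the first $i$ decisions leading to $z_k$ agree with the true selection. If ball $i$ is selected, it follows that $\|z_k-z\|<2r_i+1/k$ for large $k$. Hence $z_k\to z$. $\square$

We turn to the lower bounds. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and write $x(j)=\langle x,e_j\rangle$. Let $\Pi_j$ be the orthogonal projection onto the span of $e_0,\dots,e_j$, and let $\mathbb B$ be the closed unit ball.

A *node* of depth $|p|=k$ is a vector

$$p=\sum_{i=1}^k\sigma_ie_{j_i}\in\mathbb B,\qquad1\le j_1<\dots<j_k,\quad\sigma_i\in\{2^{-i},-2^{-i},\tfrac12\}.$$

Its last index is $j(p)=j_k$, and its *parent* is obtained by deleting the last term. The *root* is $0$, with depth $0$ and $j(0)=0$. Only finitely many nodes have a given last index.

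A *tree* is a set of nodes that contains the root and is closed under taking parents. A *branch* is an infinite sequence of nodes of the tree, starting at the root, each of which is the parent of the next. A branch converges in norm to a point of $\mathbb B$, called its *end*. Different branches have different ends.

For a tree $T$ and $x\in\mathbb B$, define

$$\phi_p(x)=\max\{2^{-|p|-2},\ \|\Pi_{j(p)}x-p\|\},\qquad f_T(x)=\inf_{p\in T}\phi_p(x).\tag{10}$$

The function $f_T$ is 1-Lipschitz and takes values in $[0,1]$.

**Proposition 5.** *(a) If $q$ has parent $p$ and $|x(j(q))|\le2^{-|q|-1}$, then $\phi_q(x)\ge\phi_p(x)$.*

*(b) The zeros of $f_T$ are exactly the ends of the branches of $T$.*

*(c) For fixed $x$, the number $f_T(x)$ takes only countably many values as $T$ varies.*

*(d) If $T$ has finitely many nodes of each depth, then $f_T$ is sequentially weakly continuous.*

**Proof.** If $p$ is an ancestor of $q$, then $\Pi_{j(p)}q=p$, so

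$$\|\Pi_{j(p)}x-p\|\le\|\Pi_{j(q)}x-q\|.\tag{11}$$

(a) Coordinate $j(q)$ of $x-q$ has modulus at least $2^{-|q|-1}=2^{-|p|-2}$. Combine this with (11).

(b) If $x$ is the end of a branch, then $\phi_p(x)=2^{-|p|-2}$ along the branch, so $f_T(x)=0$.

Conversely, suppose that $q_n\in T$ and $\phi_{q_n}(x)\to0$. Then $|q_n|\to\infty$. Fix $k\ge1$ and, for large $n$, let $p_n$ be the ancestor of $q_n$ of depth $k$. By (11), $\|\Pi_{j(p_n)}x-p_n\|\to0$. Thus $|x(j(p_n))|>2^{-k-1}$ for large $n$, which leaves finitely many possibilities for $p_n$. Some $p$ occurs infinitely often, and then $\Pi_{j(p)}x=p$. So, for every $k$, the first $k$ nonzero terms of $x$ form a node of $T$. These nodes form a branch with end $x$.

(c) Suppose that $f_T(x)>2^{-k-2}$. For $p\in T$ of depth $k$, the maximum in (10) is attained by its second entry. By (11), nodes of depth greater than $k$ can be omitted from the infimum. By (a), so can all nodes $q\neq0$ of depth at most $k$ with $|x(j(q))|\le2^{-k-1}$. Finitely many nodes remain. Thus $f_T(x)$ is either $0$ or one of the countably many numbers $\phi_p(x)$.

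(d) By (11), the minimum of $\phi_p$ over the nodes of $T$ of depth at most $k$ differs from $f_T$ by at most $2^{-k-2}$. This minimum is a continuous function of finitely many coordinates. $\square$

**Proposition 6.** *For every $k$ and every weak $k$-limit method that evaluates $f_T$, there is a tree $T$ with exactly one branch for which the method does not find the zero of $f_T$. For a randomized method, there is such a tree for which the probability of success is zero.*

**Proof.** Identify trees with their indicator functions on the countable set of nodes. They form a compact metrizable space $\mathcal T$, and $(T,x)\mapsto f_T(x)$ is Borel.

By Proposition 5(c), a deterministic procedure can receive only countably many finite sequences of answers. Each sequence occurs for a Borel set of trees. Hence the procedure stops on a Borel subset of $\mathcal T$, and its result is a Borel function there. This holds even if its rules are not measurable.

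A sequence in $\ell^2$ converges weakly exactly when it is bounded and each coordinate converges. So a pointwise weak limit of Borel functions with Borel domains is again Borel, on the Borel set where all terms are defined and the limit exists. Applying this $k$ times shows that the set $E$ of trees on which the method succeeds is Borel.

For a randomized method, the same argument shows that the set of successful pairs of seed and tree is Borel. In this case let $E$ be the set of trees with positive probability of success. It is Borel by Fubini's theorem.

In either case, $E$ contains no tree without a branch. Suppose that it contains every tree with exactly one branch. Let $X\subset\{0,1\}^{\mathbb N}$ be Borel. By Lemma 3(a), there are a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:F\to X$. For $\beta\in\mathbb N^{\mathbb N}$ put

$$p_l(\beta)=\sum_{i=1}^l2^{-i}e_{\beta_1+\dots+\beta_i}.$$

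For $\xi\in\{0,1\}^{\mathbb N}$, let $T_\xi$ consist of the root and all $p_l(\beta)$ such that $\beta\in F$ and $\pi(\beta)$ agrees with $\xi$ in the first $l$ places. This is a tree, and it depends continuously on $\xi$.

Every branch of $T_\xi$ has the form $\{p_l(\beta)\}_l$ for some $\beta\in\mathbb N^{\mathbb N}$. For such a branch there are $\beta^l\in F$ with $\beta^l\to\beta$ and $\pi(\beta^l)\to\xi$. Hence $\beta\in F$ and $\pi(\beta)=\xi$. Conversely, such a $\beta$ gives a branch.

Thus $T_\xi$ has exactly one branch if $\xi\in X$, and none otherwise. It follows that $X=\{\xi:T_\xi\in E\}$. Since $X$ was arbitrary, this contradicts Lemma 3(b). $\square$

In the next two proofs we run the procedures $\Gamma_1,\Gamma_2,\dots$ of a 1-limit method one after another, and build the problem while they run. An *event* is a request for an evaluation or the return of a point. There are infinitely many events. If the finished problem belongs to the class and agrees with all our answers, a method that solves the class must return infinitely many points.

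**Proposition 7.** *Consider the trees with finitely many nodes of each depth.*

*(a) No weak 1-limit method finds a zero of $f_T$ for all such trees that have a branch.*

*(b) No strong 1-limit method finds the zero of $f_T$ for all such trees that have exactly one branch.*

**Proof.** We maintain a finite tree and answer each request with the function (10) of that tree. After each event we add nodes. A new node $q$ receives a last index larger than all indices used before, and so large that $|x(j(q))|\le2^{-|q|-1}$ at every point $x$ evaluated so far. By Proposition 5(a), no earlier answer changes. Hence all answers agree with $f_T$, where $T$ is the union of the finite trees.

To *extend* a path means to give its last node a child $q$ with last coefficient $2^{-|q|}$.

(a) Start with the positive path $0,\frac12e_1$ and the negative path $0,-\frac12e_1$. After each event, let $x$ be the latest returned point, or $0$ if there is none. Extend the negative path if $x(1)\ge0$, and the positive path otherwise. The tree $T$ has at most two nodes of each depth and at least one branch.

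Suppose that the returned points converge weakly to a zero $z$ of $f_T$. Then $z(1)=\pm\frac12$. If $z(1)=\frac12$, eventually only the negative path is extended. The positive path is then finite, contrary to Proposition 5(b). The other sign is symmetric.

(b) We maintain a path called the *trunk* and a path called the *shoot*. Initially the trunk consists of the root. A shoot starts with a child of the last trunk node whose last coefficient is $\frac12$. Let $j$ denote the last index of the first node of the current shoot.

If an event returns a point $x$ with $x(j)\ge\frac14$, abandon the shoot, extend the trunk once, and start a new shoot. After every other event, extend the current shoot. All these vectors have squared norm at most $\frac13+\frac14$, so they are nodes. There are at most $k+1$ of depth $k$.

If finitely many shoots are abandoned, the last shoot gives the only branch. Its end has coordinate $j$ equal to $\frac12$, while all later returned points have $x(j)<\frac14$. They do not converge to the zero.

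If infinitely many shoots are abandoned, the trunk is the only branch. There are then returned points $x^l$ and indices $j_l\to\infty$ with $x^l(j_l)\ge\frac14$. This is impossible for a norm convergent sequence. $\square$

**Proposition 8.** *Let $C=\{x\in\ell^2:|x(0)|\le1,\ \sum_{j\ge1}x(j)^2\le1\}$. There is a constant $K$ such that no weak 1-limit method solves (1) for all completely continuous, $K$-Lipschitz operators $A:C\to\ell^2$ with $\sup_C\|Ax\|\le K$ and $VI(C,A)\neq\emptyset$.*

**Proof.** Number the events $t=1,2,\dots$. We declare some of them to be *switches*. After $l\ge0$ switches, the next switch is the next return of a point $x$ with $(-1)^{l+1}x(0)\ge\frac12$. Let $t(l)$ be the time of the $l$th switch, if it occurs.

Put $\sigma_t=2^{-l-1}$ if $t=t(l)$, and $\sigma_t=2^{-t-1}$ for all other $t$. Then $\sum_t\sigma_t^2<1$. At event $t$, choose an index $j_t\ge1$, larger than the previous ones, such that $|q(j_t)|\le\sigma_t/2$ for every point $q$ requested up to and including that event.

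Let $\vartheta(s)=\min\{1,(2s-1)^+\}$ and define

$$G(x)=1+5\sum_l\left(-\tfrac14\right)^l\vartheta\big(2^{l+1}x(j_{t(l)})\big),$$

where the sum runs over all switches. Terms from later switches vanish at a requested point $q$. So $G(q)$ is known when $q$ is requested.

Next define

$$\begin{aligned}h_0(x)&=\big|x(0)-\mathrm{proj}_{[-1,1]}(x(0)-G(x))\big|,\\ a_t(x)&=4^{-t}\big(\eta_t-h_{t-1}(x)\big)^+\big(x(j_t)-\sigma_t\big),\\ h_t(x)&=h_{t-1}(x)+|a_t(x)|.\end{aligned}$$

Here $\eta_t$ is the minimum of $1$ and the values $h_{t-1}(q)$ at the points requested before event $t$. Finally put

$$Ax=G(x)e_0+\sum_{t\ge1}a_t(x)e_{j_t}.\tag{12}$$

If $q$ is requested at event $t$, then $a_s(q)=0$ for all $s>t$, by the definition of $\eta_s$. Thus $Aq$ is determined at event $t$, and we give it as the answer.

By induction, every $\eta_t$ is positive. Indeed, suppose that $\eta_t>0$. At points requested before event $t$ we have $h_t\ge\eta_t$. At a point $q$ requested at event $t$, either $h_{t-1}(q)>0$ or $|a_t(q)|\ge4^{-t}\eta_t\sigma_t/2>0$. Hence $\eta_{t+1}>0$.

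The function $G$ is 20-Lipschitz and bounded by $3$, and $|a_t|\le2\cdot4^{-t}$. If $L_t$ is the Lipschitz constant of $h_t$, then $L_0\le22$, and $a_t$ has Lipschitz constant at most $4^{-t}(2L_{t-1}+1)$. Therefore

$$2L_t+1\le(1+2\cdot4^{-t})(2L_{t-1}+1).$$

So $\sup_C\|Ax\|$ and the Lipschitz constant of $A$ are bounded by an absolute constant $K$. The functions $G$ and $a_t$ are sequentially weakly continuous, and (12) converges uniformly. Hence $A$ is completely continuous.

We now describe the solutions. The point $z_0e_0+\sum_t\sigma_te_{j_t}$ solves (1) for a suitable $z_0\in\{-1,1\}$, because all $a_t$ vanish there and $G$ does not depend on $z_0$. Thus $A$ belongs to the class.

Let $z$ be any solution, and put $z'=z-z(0)e_0$. Since $C$ is a product, $h_0(z)=0$ and

$$\sum_ta_t(z)e_{j_t}=-\lambda z',$$

where $\lambda\ge0$, and $\lambda=0$ unless $\|z'\|=1$. Each $a_t(z)$ is a nonnegative multiple of $z(j_t)-\sigma_t$. If $\lambda>0$, then $z(j_t)\in[0,\sigma_t]$ and all other coordinates of $z'$ vanish, which gives $\|z'\|<1$. Hence $\lambda=0$. All $a_t(z)$ and $h_t(z)$ therefore vanish. As $\eta_t>0$, we get $z(j_t)=\sigma_t$ for all $t$.

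If there are exactly $l$ switches, then $G(z)=(-\frac14)^l$, so $z(0)=(-1)^{l+1}$ for every solution $z$. Eventually the returned points satisfy $(-1)^{l+1}x(0)<\frac12$, so they do not converge weakly to a solution. If there are infinitely many switches, coordinate $0$ of the returned points does not converge at all. $\square$

The last proposition places these examples inside an arbitrary two-point condition.

**Proposition 9.** *(a) Suppose that $R$ is not of type I. There are $\tau>0$ and a Lipschitz function $\chi:[0,\tau]\to[0,\infty)$, vanishing exactly at $0$, such that*

$$A_fx=\chi\big(\tau f(x/\tau)\big)e_0$$

*is $R$-monotone on $\tau\mathbb B$ for every 1-Lipschitz function $f:\mathbb B\to[0,1]$.*

*(b) Suppose that $R$ is of type III, and let $K>0$. There are $\kappa,\tau>0$ such that $x\mapsto\kappa A(x/\tau)$ is $R$-monotone on $\tau C$ whenever $\operatorname{diam}C$, $\sup_C\|Ax\|$ and the Lipschitz constant of $A$ are at most $K$.*

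**Proof.** (a) Take a Lipschitz $R$-monotone function that is not pseudomonotone. Traversing a violating pair in the reverse direction gives an $R$-monotone function $g$ that is positive at $0$ and nonpositive at some later point. Let $\delta>0$ be its first positive zero, and put $\psi(s)=g(\delta-s)$. Then $\psi(0)=0$, $\psi>0$ on $(0,\delta]$, and

$$(\psi(s+r),\psi(s),r)\in R\quad\text{for }0\le s<s+r\le\delta.\tag{13}$$

Define $\chi(d)=\min_{[d,\delta]}\psi$. This function is Lipschitz and nondecreasing on $[0,\delta]$, and it vanishes exactly at $0$. Choose $\tau\in(0,\delta/4]$ with $\chi(\tau)<\chi(\delta/2)$.

Let $x\ne y$ lie in $\tau\mathbb B$. Put

$$r=\|y-x\|,\quad c=\langle e_0,y-x\rangle/r,\quad d=\tau f(x/\tau),\quad d'=\tau f(y/\tau).$$

The triple in (4) is $(c\chi(d),c\chi(d'),r)$. If $c=0$, it belongs to $R$ by (R1). By symmetry we may otherwise assume that $0<c\le1$.

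Choose $s\in[d',\delta]$ with $\psi(s)=\chi(d')$. Since $\chi(d')<\chi(\delta/2)$, we have $s<\delta/2$. Also $r\le\delta/2$ and $d\le d'+r$. Thus $d\le s+r\le\delta$, which gives $\chi(d)\le\psi(s+r)$. Now (13) and (R2) show that $(c\chi(d),c\chi(d'),r)\in R$.

(b) Let $\lambda,\delta$ be as in Definition 3. For $|a|\le\lambda\delta/2$ and $0<r\le\delta/2$, the points $-a/\lambda$ and $-a/\lambda+r$ show that $(a,a-\lambda r,r)\in R$. Take $\tau=\delta/(2K)$ and $\kappa=\lambda\min\{\tau,\delta/2\}/K$. Every triple $(a,b,r)$ of the rescaled operator satisfies these bounds on $a$ and $r$, together with $b\ge a-\lambda r$. Apply (R2). $\square$

We can now state the classification.

**Theorem 1.** *Let $R$ be a two-point condition. Consider the problems (2) with Lipschitz $R$-monotone operators and $\Omega\neq\emptyset$.*

*(i) If $R$ is of type I, then for every $H$, $C$ and $m$, Algorithm 1 converges strongly to the point of $\Omega$ nearest to $u$.*

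*(ii) If $R$ is of type II, $m=1$ and $C$ is bounded, then Algorithm 2 converges strongly to a solution.*

*(iii) If $R$ is of type II or III and $m\ge2$, then no weak $k$-limit method solves all the problems, for any $k$. This remains true when $C$ is a fixed ball in $\ell^2$, $A_2$ is the orthogonal projection onto a fixed line, and $\Omega$ is a singleton.*

*(iv) If $R$ is of type III and $m=1$, then no weak $k$-limit method solves all the problems, for any $k$. This remains true when $C$ is a fixed ball in $\ell^2$ and the solution is unique.*

*In (iii) and (iv), every randomized weak $k$-limit method has success probability zero on some problem of the stated kind.*

**Proof.** Parts (i) and (ii) follow from Propositions 1(b) and 3.

For (iii), take $\tau$ from Proposition 9(a) and put

$$C=\tau\mathbb B,\qquad A_1=A_{f_T},\qquad A_2x=x(0)e_0,\qquad A_i=0\quad(i>2).\tag{14}$$

These operators are Lipschitz and $R$-monotone. At a point where $A_1$ does not vanish, it is a positive multiple of $e_0$. Hence

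$$VI(C,A_1)=\tau f_T^{-1}(0)\cup\{-\tau e_0\},\qquad VI(C,A_2)=\{x\in C:x(0)=0\}.$$

Ends of branches are orthogonal to $e_0$, so $\Omega=\tau f_T^{-1}(0)$. One evaluation of $f_T$ supplies one evaluation of the operators. A method for (14) therefore gives a method for the zeros of $f_T$, and Proposition 6 applies.

For (iv), let $S$ be the shift $Se_j=e_{j+1}$. We use the following Lipschitz variant of Kakutani's map [24]:

$$\Theta x=(1-\|x\|)e_0+Sx.$$

It maps $\mathbb B$ into itself. A fixed point would have all coordinates equal, and so would be $0$, but $\Theta0=e_0$. Thus $\Theta$ has no fixed point. Put

$$N_Tx=f_T(x)(x-\Theta x).\tag{15}$$

This operator is 5-Lipschitz and has norm at most $2$. Testing (1) at $z$ with $y=\Theta z$ shows that $VI(\mathbb B,N_T)=f_T^{-1}(0)$. Rescale it by Proposition 9(b), with $K=5$, and apply Proposition 6. $\square$

**Theorem 2.** *Let $R$ be a two-point condition. Suppose that $R$ is of type II and $m\ge2$, or that $R$ is of type III and $m\ge1$. Consider the problems with $H$ separable, $C$ bounded, $\Omega\ne\emptyset$, and Lipschitz, $R$-monotone, completely continuous operators.*

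*(i) A strong 2-limit method solves all these problems, but no weak 1-limit method does.*

*(ii) Let $m\ge2$ and restrict to problems in which $\Omega$ is a singleton. A weak 1-limit method solves all of them, but no strong 1-limit method does.*

*For $m\ge2$, both statements also hold for Lipschitz, quasimonotone, sequentially weakly continuous operators, under the same assumptions on $H$, $C$ and $\Omega$.*

**Proof.** The positive statements are Proposition 4.

If $T$ has finitely many nodes of each depth, the operators in (14) are completely continuous, by Proposition 5(d). The negative statements for $m\ge2$ therefore follow from Proposition 7. Taking $R$ to be quasimonotonicity gives the negative statements in the last assertion, since completely continuous operators are sequentially weakly continuous.

For type III and $m=1$, combine Propositions 8 and 9(b). $\square$

The boundary for solving one inequality is also the boundary for the existence of solutions.

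**Corollary 1.** *A two-point condition $R$ is of type I or II if and only if $VI(C,A)\ne\emptyset$ for every Lipschitz $R$-monotone operator on every nonempty bounded closed convex subset of a Hilbert space.*

**Proof.** Necessity is Proposition 3. If $R$ is of type III, take $T=\{0\}$ in (15) and rescale by Proposition 9(b). The resulting inequality has no solution. $\square$

Another common weakening of inverse strong monotonicity is relaxed cocoercivity:

$$\langle Ax-Ay,x-y\rangle\ge\nu\|x-y\|^2-\gamma\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{16}$$

It is not a two-point condition in the sense of Definition 2, but the same examples settle it.

**Corollary 2.** *Let $\gamma,L>0$ and $\nu\ge0$. Consider the problems with $L$-Lipschitz operators satisfying (16) and $\Omega\ne\emptyset$. If $\nu\ge\gamma L^2$, Algorithm 1 converges strongly for every $m$. If $\nu<\gamma L^2$, no weak $k$-limit method solves all these problems, for any $k$, even when $m=1$ and $C$ is bounded.*

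**Proof.** In the first case the operators are monotone. In the second, choose $M$ with $\sqrt{\nu/\gamma}<M<L$. On $C=\mathbb B\times\{0\}\subset\ell^2\times\ell^2$ put

$$A(x,0)=(\kappa N_Tx,\ Mx),$$

where $\kappa>0$ satisfies $M^2+25\kappa^2\le L^2$ and $5\kappa\le\gamma M^2-\nu$. This operator is $L$-Lipschitz. For two points at distance $r$, the left side of (16) is at least $-5\kappa r^2$, and the right side is at most $(\nu-\gamma M^2)r^2$. So (16) holds. The solution set is $f_T^{-1}(0)\times\{0\}$, and Proposition 6 applies. $\square$

## 4. Conclusions

We classified all two-point conditions for Lipschitz variational inequalities on bounded closed convex sets. Within this family, the inverse strong monotonicity assumed in [12] can be weakened to pseudomonotonicity and no further, even if the second operator remains a linear projection. A single inequality tolerates every condition that is not of type III. In separable spaces, complete continuity moves neither boundary, although it makes two successive limits sufficient.

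The classification concerns the existence of convergent methods, not their cost. Algorithm 2 and the 2-limit method use exhaustive searches. Assumptions that refer to a solution, such as the existence of a common Minty solution, lie outside the family considered. Proposition 2 uses Lipschitz continuity through Rademacher's theorem, and we leave open where the boundary for one inequality lies for operators that are only uniformly continuous.
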